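# Decision Making with Incomplete Preferences over Several Attributes: Exact Linear Programs When Correlation Attitudes Form a Forest

Claude

*Autonomous unpublished manuscript*

We consider a decision maker whose utility over $d$ attributes is nondecreasing and concave but only partly known. The available information consists of comparisons between finitely supported lotteries and of attitudes (averse, seeking, or neutral) toward correlation between pairs of attributes. If the nonneutral pairs form a forest, we show that the worst-case expected utility over finitely many scenarios is exactly the value of a polynomial-size linear program. This covers every two-attribute problem and extends the single-attribute theorem of Armbruster and Delage (2015). The extension stops at triangles. If each pair among three attributes is declared averse or seeking, then finitely many indifferences with rational data can force the utility to be a logarithm plus an affine function along a segment. Such instances have no exact linear, second-order cone, or semidefinite formulation.

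*Keywords:* expected utility; robust optimization; multiattribute utility; correlation aversion

## 1. Introduction

This paper asks how much of the exact theory of decision making with a partly known utility survives when outcomes have several attributes. For one attribute, Armbruster and Delage (2015) consider all nondecreasing concave utilities that respect a normalization and finitely many lottery comparisons. Their Theorem 1 states that the worst-case expected utility over this infinite-dimensional set is the value of a finite linear program, and that a worst-case utility is piecewise linear. Their Remark 3 proposes multiattribute utilities as a direction for further work.

If concavity and monotonicity are the only shape restrictions, the extension is known, because supporting lines simply become supporting hyperplanes. Formulations of this kind appear in Armbruster and Luedtke (2015) for dominance constraints and in Zhang et al. (2022) for shortfall risk. Haskell et al. (2018) treat quasiconcave choice functions.

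Concavity, however, leaves a basic multiattribute question unanswered. Suppose that one fair lottery pays $(0,1)$ or $(1,0)$ and another pays $(0,0)$ or $(1,1)$. A decision maker who always prefers lotteries of the first kind is *correlation averse*, or multivariate risk averse (Richard 1975, Epstein and Tanny 1980). With the normalization $u(1,1)-u(0,0)=1$, the worst-case advantage of the first lottery is $-1/2$ over all nondecreasing concave utilities and $0$ over the correlation-averse ones. Ignoring this attitude can therefore cost half the range of the utility.

The closest work that includes correlation aversion is Wu et al. (2023). They use a different ambiguity set, which does not require joint concavity. They approximate the utility on a triangulated grid and solve the result by derivative-free or mixed-integer methods. Recent elicitation methods concern univariate or multivariate linear utilities (Chen et al. 2026, Wei et al. 2026). We know of no exact formulation that combines risk aversion, correlation attitudes, and lottery comparisons. The difficulty is that the smallest concave function through given values need not have the required attitude toward correlation.

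The paper makes three contributions.

1. We give an exact linear program, and a piecewise linear worst-case utility, when the nonneutral pairs of attributes form a forest (Theorem 1). With $M$ scenarios, $N$ support points, and $K$ comparisons, it has $O(d(M+N)N^2+K)$ constraints. If outcomes are concave in the decision, its dual makes the decision problem a finite convex program. The theorem also allows groups of attributes with unspecified attitudes, so it contains both the single-attribute theorem and its concave multiattribute version.

2. We show that no such result holds once three attributes are pairwise declared averse or seeking, in any combination (Theorem 2). There is then an instance with rational data whose worst-case value is $\ln x$ plus an affine function of the decision $x$.

3. When every pair has a declared attitude and the nonneutral pairs form a chordal graph, these results give a classification. Exact linear formulations exist for all instances if and only if the graph is a forest (Corollary 2).

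Several ingredients have antecedents. Graphs of nonneutral pairs are the utility models of Bacchus and Grove (1995). Our Lemma 4 is a version of the known behavior of supermodularity under conjugation in two variables (Murota 2003, §8.1; see also Chen et al. 2013). Lemma 3 is a nonsmooth relative of the convex decompositions studied by Griewank and Toint (1984). The counterexamples use a rational piecewise linear map with dense orbits, as in Boshernitzan (1993). They also use distributions that are only locally consistent around a cycle, as in Vorob'ev (1962).

Section 2 states the decision problems and §3 presents the results. We discuss extensions in §4 and conclude in §5.

## 2. Formulations

A decision $x$ in a convex set $\mathcal X$ yields the outcome $h(x,\xi_i)\in\mathbb R^d$ with probability $p_i>0$, for $i=1,\dots,M$. Given a set $\mathcal U$ of utilities and a finitely supported benchmark $Z$, let

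$$\psi(x):=\inf_{u\in\mathcal U}\big(\mathbb E[u(h(x,\xi))]-\mathbb E[u(Z)]\big),\tag{1}$$

where the infimum of the empty set is $+\infty$. Following Armbruster and Delage (2015), we use $\psi$ in the dominance-constrained problem

$$\max_{x\in\mathcal X}\{f_0(x):\ \psi(x)\ge 0\},\tag{2}$$

with $f_0$ concave, and in the worst-case utility problem

$$\max_{x\in\mathcal X}\ \psi(x).\tag{3}$$

Both require a description of the set $\{(x,z):x\in\mathcal X,\ z\le\psi(x)\}$. We say that $\psi$ has an *exact linear formulation* if this set is a projection of the feasible set of a finite linear program. Exact second-order cone and semidefinite formulations are defined in the same way.

## 3. Worst-Case Utilities

For attributes $l\ne m$, the *mixed differences* of $u$ are the numbers

$$u(y+\delta e_l+\delta' e_m)-u(y+\delta e_l)-u(y+\delta' e_m)+u(y),\qquad \delta,\delta'>0.$$

A *profile* assigns one of four hypotheses to each pair of attributes.

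1. *Correlation averse:* all mixed differences are nonpositive.
2. *Correlation seeking:* all are nonnegative.
3. *Correlation neutral:* all are zero.
4. *Unspecified:* there is no restriction.

Pairs of the first two kinds are *signed*, with signs $-1$ and $+1$, respectively. The *interaction graph* has the attributes as vertices and all pairs not declared neutral as edges.

Let $W_0,Y_0,\dots,W_K,Y_K$ be finitely supported lotteries in $\mathbb R^d$. Throughout, $\mathcal U$ is the set of nondecreasing concave functions $u:\mathbb R^d\to\mathbb R$ that obey the profile and satisfy

$$\mathbb E[u(W_0)]-\mathbb E[u(Y_0)]=1,\qquad \mathbb E[u(W_k)]\ge\mathbb E[u(Y_k)]\quad(k=1,\dots,K).$$

We call a profile *tree-like* if the attributes are covered by a sequence of sets, called *blocks*, with the following properties.

- Each block contains a new attribute and at most one attribute from the earlier blocks.
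- Every pair that lies in no block is neutral.
- Each block either is a signed pair or has all of its pairs unspecified.

There are then at most $d$ blocks, and their sizes sum to at most $2d$. If the interaction graph is a forest, the profile is tree-like: the blocks are the isolated vertices and the edges, listed outward from a root of each tree. The profile with all pairs unspecified is tree-like with one block.

Let $\bar y_1,\dots,\bar y_N$ be the points in the supports of $Z$ and of the $W_k$ and $Y_k$, and let $\underline y$ be their coordinatewise minimum. A subscript $B$ restricts a vector to the block $B$. We write $\vee$ and $\wedge$ for coordinatewise maxima and minima, and $s_+=\max(s,0)$.

### 3.1. Incorporating Tree-Like Correlation Attitudes

Each block $B$ receives a finite set of nodes $\mathcal T_B$. For a signed pair $B=\{l,m\}$ with sign $\sigma_B$, it is the product grid

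$$\mathcal T_B=\{\bar y_{1,l},\dots,\bar y_{N,l}\}\times\{\bar y_{1,m},\dots,\bar y_{N,m}\}.$$

We denote a cell of this grid by its lower and upper corners $[t,t']$. For any other block, $\mathcal T_B=\{\bar y_{1,B},\dots,\bar y_{N,B},\underline y_B\}$.

**Theorem 1.** *If the profile is tree-like, then $\psi(x)$ is the optimal value of the linear program*

$$\min_{\alpha,\beta,\gamma,v,w}\ \sum_i p_i\sum_B\big(v_{B,i}^\top h_B(x,\xi_i)+w_{B,i}\big)-\sum_j\mathbb P[Z=\bar y_j]\alpha_j\tag{4a}$$

*subject to*

$$v_{B,i}^\top t+w_{B,i}\ge\gamma_B(t)\qquad\forall B,\ i,\ t\in\mathcal T_B,\tag{4b}$$

$$\gamma_B(\bar y_{j,B})+\beta_{B,j}^\top(t-\bar y_{j,B})\ge\gamma_B(t)\qquad\forall B,\ j,\ t\in\mathcal T_B,\tag{4c}$$

$$\sigma_B\big(\gamma_B(t)+\gamma_B(t')-\gamma_B(t_1,t_2')-\gamma_B(t_1',t_2)\big)\ge0\qquad\forall\text{ signed }B,\text{ cells }[t,t'],\tag{4d}$$

$$\alpha_j=\sum_B\gamma_B(\bar y_{j,B})\qquad\forall j,\tag{4e}$$

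$$\sum_j\big(\mathbb P[W_0=\bar y_j]-\mathbb P[Y_0=\bar y_j]\big)\alpha_j=1,\tag{4f}$$

$$\sum_j\big(\mathbb P[W_k=\bar y_j]-\mathbb P[Y_k=\bar y_j]\big)\alpha_j\ge0\qquad\forall k=1,\dots,K,\tag{4g}$$

$$v\ge0,\qquad\beta\ge0.\tag{4h}$$

*The program has $O(d(M+N^2))$ variables and $O(d(M+N)N^2+K)$ constraints. When its value is finite, take an optimal $\gamma$ and set*

$$\hat u_B(z):=\min\{v^\top z+w:\ v\ge0,\ v^\top t+w\ge\gamma_B(t)\ \ \forall t\in\mathcal T_B\},\qquad z\ge\underline y_B.\tag{5}$$

*For all large $\Lambda$, the infimum in (1) is then attained by the piecewise linear utility*

$$u^*(y)=\sum_B\Big(\hat u_B(y_B\vee\underline y_B)-\Lambda\sum_{l\in B}(\underline y_l-y_l)_+\Big).\tag{6}$$

The variable $\gamma_B(t)$ is the contribution of block $B$ to the utility at node $t$. Constraints (4b), (4c), and (4h) express concavity and monotonicity, and (4d) expresses the correlation attitudes. The grids do not depend on $x$ and never need refinement. For $d=1$, this is the program of Armbruster and Delage (2015), except that (4c) is written for all pairs of nodes where neighbors would suffice.

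The proof uses four lemmas. The first three are proved in Appendix A. A *crease* of a concave or convex piecewise linear function is a common facet of two of its maximal regions of linearity.

**Lemma 1.** *Let $g$ be concave and piecewise linear on a full-dimensional box. If every crease has a normal $n$ with $n_ln_m\ge0$, then the $(l,m)$ mixed differences of $g$ are nonpositive. If every crease has a normal with $n_ln_m\le0$, they are nonnegative.*

**Lemma 2.** *Let $Q$ be a closed box with lower corner $a$, possibly unbounded above, and let $\pi$ be the coordinatewise projection onto $Q$. Let $g$ be concave and nondecreasing on $Q$, with slopes at most $\Lambda$ in each coordinate. Then $g(\pi(y))-\Lambda\sum_l(a_l-y_l)_+$ is concave and nondecreasing on the whole space, and it obeys every profile that $g$ obeys.*

**Lemma 3.** *Let $u$ be concave and nondecreasing on a bounded open box $O$, and let it obey a tree-like profile. Then $u(y)=\sum_Bu_B(y_B)$ on $O$, where each $u_B$ is concave and nondecreasing and, if $B$ is signed, has the attitude of $B$.*

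**Lemma 4.** *If $B$ is a signed pair and $\gamma_B$ satisfies (4d), then $\hat u_B$ has the attitude of $B$.*

*Proof.* By linear programming duality, the hypograph of $\hat u_B$ is the polyhedron

$$\operatorname{conv}\{(t,\gamma_B(t)):t\in\mathcal T_B\}+(\mathbb R_+^2\times\mathbb R_-).$$

Consider a crease that is not parallel to an axis. It is the projection of a bounded edge of this polyhedron. Its endpoints are therefore nodes $t,t'$ at which $\hat u_B=\gamma_B$.

Let $\ell$ be the average of the two affine pieces that meet along the crease. Then $\ell\ge\hat u_B$, with equality exactly on the crease. The points $s=(t_1,t_2')$ and $s'=(t_1',t_2)$ are nodes that do not lie on the crease, so

$$\gamma_B(s)+\gamma_B(s')<\ell(s)+\ell(s')=\ell(t)+\ell(t')=\gamma_B(t)+\gamma_B(t').\tag{7}$$

Now sum (4d) over the cells of the rectangle with corners $t,s,t',s'$. If $\sigma_B=-1$, the sum contradicts (7) when the crease has positive slope. If $\sigma_B=+1$, it does so when the crease has negative slope. Hence every crease has a normal with $\sigma_Bn_1n_2\le0$, and Lemma 1 applies. □

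*Proof of Theorem 1.* We first pass from a utility to a feasible point. Let $u\in\mathcal U$. Choose a bounded open box that contains all $\bar y_j$ and all points $h(x,\xi_i)\vee\underline y$. Its projection on each block contains $\mathcal T_B$. Decompose $u=\sum_Bu_B$ on this box by Lemma 3.

Let $\gamma_B$ be the restriction of $u_B$ to $\mathcal T_B$, let $\alpha_j=u(\bar y_j)$, and let $\beta_{B,j}$ be a supergradient of $u_B$ at $\bar y_{j,B}$. Let $(v_{B,i},w_{B,i})$ define an affine function that supports $u_B$ at $(h(x,\xi_i)\vee\underline y)_B$. These supergradients are nonnegative because $u_B$ is nondecreasing on an open box. Constraints (4b)–(4h) therefore hold. If

$$h(x,\xi_i)\ge\underline y\quad\text{for all }i,\tag{8}$$

the objective equals $\mathbb E[u(h(x,\xi))]-\mathbb E[u(Z)]$.

Conversely, take any feasible point and define $u^*$ by (5) and (6). Since $\underline y_B\in\mathcal T_B$, each $\hat u_B$ is finite on $\{z\ge\underline y_B\}$. It is also nondecreasing, concave, and piecewise linear, and hence Lipschitz. Two blocks share at most one attribute, so Lemmas 2 and 4 show that, for large $\Lambda$, $u^*$ is nondecreasing and concave and obeys the profile.

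Definition (5) gives $\hat u_B(\bar y_{j,B})\ge\gamma_B(\bar y_{j,B})$, and (4c) gives the reverse inequality. Thus $u^*(\bar y_j)=\alpha_j$, and (4f) and (4g) give $u^*\in\mathcal U$. Under (8), constraint (4b) yields

$$\hat u_B(h_B(x,\xi_i))\le v_{B,i}^\top h_B(x,\xi_i)+w_{B,i}.$$

The value of $u^*$ in (1) is therefore at most the objective (4a).

It follows that (4) is feasible exactly when $\mathcal U$ is nonempty. Under (8), the two optimal values agree and an optimal solution of (4) gives a worst-case utility.

Suppose finally that $\mathcal U\ne\varnothing$ and $h_l(x,\xi_i)<\underline y_l$ for some $i$ and $l$. Subtracting $\lambda(\underline y_l-y_l)_+$ from a member of $\mathcal U$ keeps it in $\mathcal U$ for every $\lambda\ge0$, so $\psi(x)=-\infty$. In (4), choose a block $B\ni l$, add $\lambda e_l$ to $v_{B,i}$, and subtract $\lambda\underline y_l$ from $w_{B,i}$. This preserves feasibility and sends the objective to $-\infty$ as well.

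The size bounds follow from $|\mathcal T_B|\le N^2+1$ and $\sum_B|B|\le2d$. □

**Remark 1.** It is not enough to impose the sign on rectangles formed by support points. The points $(0,0),(0,1),(1,0),(2,2)$ form no rectangle, and $\min(y_1,y_2)$ takes the values $0,0,0,2$ on them. Any nondecreasing concave function with these values vanishes at $(0,2)$ and $(2,0)$, so it cannot be correlation averse.

**Corollary 1.** *Suppose that the profile is tree-like, $\mathcal U\neq\varnothing$, and each component of $h(\cdot,\xi_i)$ is concave. Then (2) and (3) are convex programs with $O(d(M+N)N^2+K)$ additional variables and constraints. If $\mathcal X$ is a polyhedron and $h$ is affine in $x$, then $\psi$ has an exact linear formulation.*

*Proof.* Program (4) is feasible, so $\psi(x)\ge z$ if and only if its dual has a feasible point of value at least $z$. The decision enters (4) only through the objective coefficients of the nonnegative variables $v_{B,i}$. Writing $\mu_{B,i,t}\ge0$ for the multipliers of (4b), we see that it enters the dual only through

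$$\sum_{t\in\mathcal T_B}\mu_{B,i,t}\,t\le p_i\,h_B(x,\xi_i)\qquad\forall B,\ i.$$

These constraints are convex, and they are linear when $h$ is affine. □

### 3.2. Incorporating Correlation Attitudes on a Triangle

One might expect that three interacting attributes require only a finer grid. The next theorem shows that no finite grid suffices.

**Theorem 2.** *Suppose that the profile has three attributes whose three pairs are all signed. Then there are a normalization and a finite list of indifferences, between finitely supported lotteries with rational outcomes and probabilities, with the following property. The set $\mathcal U$ is nonempty and, for a rational point $y^\circ$, an attribute $l$, and an integer $\kappa$, every $u\in\mathcal U$ satisfies*

$$u(y^\circ+xe_l)-u(y^\circ+e_l)=\ln x+\kappa(x-1)\qquad\forall x\in[1,6].\tag{9}$$

*In particular, $\mathcal U$ contains no piecewise linear function. With $\mathcal X=[1,6]$, the single scenario $h(x)=y^\circ+xe_l$, and $Z=h(1)$, the function $\psi$ has no exact linear, second-order cone, or semidefinite formulation.*

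Each indifference is entered as two opposite comparisons. The proof is in Appendix B. Its idea is that finitely many indifferences can tie the whole shape of $u$ along one axis to its shape along another, with the third attribute enforcing the tie. Following these ties around a cycle relates $u$ to itself under dilations by $2$ and by $3$. Up to an affine function, only multiples of the logarithm are compatible with both.

Recall that a graph is *chordal* if every cycle of length at least four has a chord.

**Corollary 2.** *Fix a profile with no unspecified pair and a chordal interaction graph. The following are equivalent.*

*(i) The function $\psi$ has an exact linear formulation in every instance with $\mathcal U\ne\varnothing$, polyhedral $\mathcal X$, and affine $h$.*

*(ii) It has an exact semidefinite formulation in every such instance.*

*(iii) The interaction graph is a forest.*

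*In particular, if every pair is correlation averse, these statements hold if and only if $d\le2$.*

*Proof.* Corollary 1 shows that (iii) implies (i), and (i) implies (ii). A shortest cycle in a chordal graph is a triangle, so Theorem 2 shows that (ii) implies (iii). □

## 4. Extensions

### 4.1. Accounting for Inconsistent Answers

For a tree-like profile, the feasibility of (4) is an exact test of whether the comparisons are consistent with monotonicity, risk aversion, and the declared attitudes. Both constructions in the proof of Theorem 1 preserve the values $\alpha_j=u(\bar y_j)$. Constraints (4f) and (4g) may therefore be replaced by any linear system in $\alpha$ and auxiliary variables. This includes the budget on total comparison error proposed by Armbruster and Delage (2015, §5.1).

### 4.2. Termwise Risk Aversion

Suppose that the utility is known to be a sum of nondecreasing concave terms, one for each edge of an arbitrary graph, and that each term has a declared sign. The decomposition of Lemma 3 is then given, and the rest of the proof applies term by term. Program (4), with the edges as blocks, is thus exact for this class even when the graph has cycles. By Theorem 2, this class is strictly smaller on a triangle than the class defined by the same signs and overall risk aversion.

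## 5. Conclusion

The linear programming description of worst-case expected utility extends to any number of attributes with tree-like correlation attitudes. It fails in general for every profile that contains a signed triangle, and semidefinite programming does not repair the failure. Two cases remain unresolved: signed graphs that have cycles but no triangles, and profiles with unspecified pairs that are neither tree-like nor contain a signed triangle. Our negative result concerns exact formulations and leaves open how efficiently $\psi$ can be approximated on a triangle.

## Appendix A. Proofs of Lemmas 1–3

For a continuous function on a box, the $(l,m)$ mixed differences have a given sign if and only if the distribution $\partial_l\partial_mg$ has that sign in the interior. This is clear for smooth functions and follows in general by mollification. Like concavity, the property can therefore be checked locally.

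*Proof of Lemma 1.* Across a crease with unit normal $n$, the gradient of $g$ jumps by $-cn$ for some $c>0$. The distributional Hessian is the sum, over the creases, of $-c\,nn^\top$ times surface measure. Its $(l,m)$ entry has the claimed sign. □

*Proof of Lemma 2.* The function in the statement equals

$$\max_{z\in Q}\Big\{g(z)-\Lambda\sum_l(z_l-y_l)_+\Big\},$$

because moving $z_l$ toward $\pi_l(y)$ never lowers the expression in braces. That expression is jointly concave in $(z,y)$ and nondecreasing in $y$, so the maximum is concave and nondecreasing. Each mixed difference of the extension is either zero or a mixed difference of $g$ for the same pair. □

*Proof of Lemma 3.* We use induction on the number of blocks, the case of one block being trivial. Write $y=(p,t,q)$, where $p$ holds the new attributes of the last block, $t$ is its attribute from earlier blocks, and $q$ holds the rest. Every pair formed by a coordinate of $p$ and a coordinate of $q$ is neutral. Fixing $p^0$ and $q^0$, we therefore have $u=A_0+C_0$ with

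$$A_0(p,t)=u(p,t,q^0),\qquad C_0(t,q)=u(p^0,t,q)-u(p^0,t,q^0).$$

If $t$ or $q$ is absent, both terms are concave and nondecreasing. Otherwise we adjust them by a function of $t$. For vectors $\theta$ and $\zeta$, let

$$a_\theta(t)=\sup_p\{A_0(p,t)-\theta^\top p\},\qquad c_\zeta(t)=\sup_q\{C_0(t,q)-\zeta^\top q\}.$$

These are finite because a concave function on a bounded open box is bounded above. Both $a_\theta$ and $a_\theta+c_\zeta$ are partial suprema of concave functions, so they are concave. Hence $-a_\theta''$ is a nonnegative Radon measure, $c_\zeta''$ is a signed Radon measure, and $c_\zeta''\le-a_\theta''$ for all $\theta$ and $\zeta$.

The Radon measures on an interval form an order-complete vector lattice. Let $\nu\ge0$ be the greatest lower bound of the measures $-a_\theta''$, and let $r$ be a convex function with $r''=\nu$. Then $c_\zeta''\le\nu\le-a_\theta''$, so all the functions $a_\theta+r$ and $c_\zeta-r$ are concave. Since $A_0(\cdot,t)$ and $C_0(t,\cdot)$ are concave, we have

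$$A:=A_0+r=\inf_\theta\{\theta^\top p+a_\theta(t)+r(t)\},\qquad C:=C_0-r=\inf_\zeta\{\zeta^\top q+c_\zeta(t)-r(t)\}.$$

Thus $A$ and $C$ are jointly concave. They are nondecreasing in $p$ and in $q$, respectively.

To obtain monotonicity in $t$, take any difference quotient of $A$ in $t$ and any difference quotient of $C$ in $t$. By concavity, neither increases when both are moved to a common interval farther to the right. There they sum to a difference quotient of $u$, which is nonnegative. The infima $\lambda_A$ and $\lambda_C$ of the two families of quotients are therefore finite, with $\lambda_A+\lambda_C\ge0$. It follows that $A-\lambda_At$ and $C+\lambda_At$ are nondecreasing.

Each term has the same mixed differences as $u$ for every pair of its own attributes. We keep the first term for the last block and apply the induction hypothesis to the second. □

## Appendix B. Proof of Theorem 2

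We work with convex functions and return to utilities in §B.4. A function is *submodular* if all its mixed differences are nonpositive, and *supermodular* if all are nonnegative.

A *rational condition* on $f$ is a finite system of equations $\sum_nc_nf(y^n)=r$ with rational data and $\sum_nc_n=0$. For convex $f$, the following is a rational condition: on a given rational segment or square, $f$ equals a given rational piecewise linear function plus some constant. To see this, triangulate the domain so that the given function is affine on each simplex. Then impose agreement, up to a common constant, at all vertices and barycenters. A convex function that agrees with an affine one at the vertices and barycenter of a simplex agrees with it on the whole simplex.

### B.1. A Rigidity Lemma

Define $\rho:[1,6)\to[1,6)$ by $\rho(\tau)=2\tau$ for $\tau<3$ and $\rho(\tau)=\tau/3$ otherwise. In the variable $\ln\tau$, this is a rotation by $\ln2$ of a circle of length $\ln6$. It preserves the measure $d\tau/\tau$. Its orbits are dense because $\ln2/\ln6$ is irrational.

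On the square $\Sigma=[\frac12,18]^2$, for $T\in\{\mathrm{id},\rho\}$, define

$$G_T(a,b)=\int_1^6\Big(\max\Big\{\frac a\tau,\frac b{T(\tau)}\Big\}-1\Big)_+\frac{d\tau}\tau,\qquad P_T(a,b)=\int_1^6\max\Big\{\frac a\tau,\frac b{T(\tau)}\Big\}\frac{d\tau}\tau.$$

The second function is piecewise linear with rational coefficients:

$$P_{\mathrm{id}}=\tfrac56\max\{a,b\},\qquad P_\rho=\tfrac23\max\{a,b/2\}+\tfrac16\max\{a,3b\}.$$

We say that a function $g$ on $\Sigma$ satisfies condition $(\mathrm C_T)$ if it is constant on each of the segments $[\frac12,6]\times\{18\}$ and $\{18\}\times[\frac12,6]$ and, when $T=\rho$, it also satisfies

$$g(\tfrac12,\tfrac12)+g(3,2)=g(3,\tfrac12)+g(\tfrac12,2),\tag{10}$$

$$g(6,2)-g(3,2)=g(3,6)-g(3,2)=2.\tag{11}$$

For convex $g$, this is a rational condition.

The function $G_T$ satisfies $(\mathrm C_T)$. On the two segments, the coordinate equal to $18$ attains the maximum for every $\tau$. For $a\le3$ and $b\le2$, the integrand of $G_\rho$ depends only on $a$ when $\tau<3$ and only on $b$ when $\tau\ge3$, which gives (10). Finally, $G_\rho$ has slope $\int_1^3\tau^{-2}d\tau=\frac23$ on $[3,6]\times\{2\}$ and slope $3\int_3^6\tau^{-2}d\tau=\frac12$ on $\{3\}\times[2,6]$, which gives (11).

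**Lemma 5.** *Let $g$ be continuous and submodular on $\Sigma$ and satisfy $(\mathrm C_T)$. Suppose that $P_T-g$ is nondecreasing in both arguments. Set $p(t)=g(t,\frac12)-g(\frac12,\frac12)$ and $q(t)=g(\frac12,t)-g(\frac12,\frac12)$.*

*(i) If $T=\mathrm{id}$, then $p=q$ on $[\frac12,6]$.*

*(ii) If $T=\rho$ and $p=q$ on $[\frac12,6]$, then $p(t)=t-1-\ln t$ on $[1,6]$.*

*Proof.* We may assume that $g(\frac12,\frac12)=0$. Submodularity and the two constant segments make $g$ nondecreasing on $[\frac12,6]^2$. Within this square, $g$ is therefore constant on every horizontal or vertical segment on which $P_T$ is constant. For $T=\mathrm{id}$, this gives $g(\frac12,t)=g(t,t)=g(t,\frac12)$, which proves (i).

Let $T=\rho$. The same observation gives

$$g(t,2t)=q(2t)\quad(1\le t\le3),\qquad g(3t,t)=p(3t)\quad(1\le t\le2).$$

By (10) and submodularity, $g(a,b)=p(a)+q(b)$ on $[\frac12,3]\times[\frac12,2]$.

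On the wedge $a/3\le b\le2a$ we have $P_\rho=\frac23a+\frac12b$. The horizontal slopes of $g$ there are thus at most $\frac23$, and its vertical slopes are at most $\frac12$. By (11), these bounds are attained throughout $[3,6]\times\{2\}$ and $\{3\}\times[2,6]$. By submodularity, they are also attained on $[3,3t]\times\{t\}$ for $1\le t\le2$ and on $\{t\}\times[2,2t]$ for $1\le t\le3$, since these segments lie in the wedge. Using $p=q$, we obtain

$$p(2t)=p(t)+p(2)+(t-1)\quad(1\le t\le3),$$

$$p(3t)=p(t)+p(3)+2(t-1)\quad(1\le t\le2).$$

The function $\chi(t)=t-1-p(t)$ therefore satisfies $\chi(2t)=\chi(t)+\chi(2)$ and $\chi(3t)=\chi(t)+\chi(3)$ on these ranges. Set $c=\chi(2)/\ln2$ and $\eta(t)=\chi(t)-c\ln t$. Then $\eta(1)=0$ and

$$\eta(\rho(t))=\begin{cases}\eta(t)&t<3,\\ \eta(t)-\eta(3)&t\ge3.\end{cases}$$

The orbit of $1$ takes the second branch infinitely often, and $\eta$ is bounded. Hence $\eta(3)=0$. It follows that $\eta$ vanishes on a dense orbit, and so on all of $[1,6]$. Thus $p(t)=t-1-c\ln t$.

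Finally, $p(t)=g(t,2)-q(2)$ on $[1,3]$, and the segment $[1,3]\times\{2\}$ lies in the wedge. Hence $0\le1-c/t\le\frac23$ for $1<t<3$, which forces $c=1$. □

### B.2. The Submodular Case

Let $T_1=T_2=\mathrm{id}$ and $T_3=\rho$. In this subsection, $(i,j,k)$ ranges over the cyclic permutations of $(1,2,3)$. For $(a,b)\in\Sigma$, let $f_k(a,b;s)$ denote the value of $f$ at $y_i=a$, $y_j=b$, $y_k=s$. We impose the following rational conditions on a convex function $f$, for each $k$.

- (S1) $f_k(\cdot,\cdot;0)-P_{T_k}$ is constant on $\Sigma$.
- (S2) $f_k(\cdot,\cdot;\frac12)$ satisfies $(\mathrm C_{T_k})$.

*The conditions force a logarithm.* Let $f$ be convex and submodular on $\mathbb R^3$ and satisfy (S1) and (S2). Increments in $y_i$ and $y_j$ cannot grow as $y_k$ increases, so $P_{T_k}-f_k(\cdot,\cdot;\frac12)$ is nondecreasing. Lemma 5 therefore applies to each $f_k(\cdot,\cdot;\frac12)$. Its functions $p$ and $q$ are the increments of $f$ from $(\frac12,\frac12,\frac12)$ along axes $i$ and $j$. Part (i), for $k=1,2$, shows that these functions coincide for all three axes. Part (ii), for $k=3$, gives

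$$f(t,\tfrac12,\tfrac12)-f(1,\tfrac12,\tfrac12)=t-1-\ln t\qquad(1\le t\le6).\tag{12}$$

*The conditions can be met.* For $\theta\in[1,6]^3$, let

$$E_\theta(y)=\Big(\max_l\frac{y_l}{\theta_l}-2\min_my_m\Big)_+.$$

This function is convex and piecewise linear. Its creases have normals of the forms $e_l/\theta_l-e_m/\theta_m$, $e_l-e_m$, and $e_l/\theta_l-2e_m$. Lemma 1, applied to $-E_\theta$, shows that it is submodular.

The open sets $O_k=\{y>0:y_k<2\min_my_m\}$ cover the open positive orthant, and on $O_k$ the function $E_\theta$ does not depend on $\theta_k$. On $O_k$, define

$$f^*(y)=\int_1^6E_\theta(y)\,\frac{d\tau}\tau,\qquad(\theta_i,\theta_j,\theta_k)=(\tau,T_k(\tau),1).$$

On the intersection of two of these sets, the integrand depends only on the component of $\theta$ with the third index. That component is distributed as $d\tau/\tau$ under both definitions, so the definitions agree.

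The function $f^*$ is locally convex, locally submodular, and locally Lipschitz with a uniform constant. It therefore has all three properties on the open orthant, and extends with them to its closure. By construction, $f_k^*(\cdot,\cdot;\frac12)=G_{T_k}$. Letting $y_k\downarrow0$ gives $f^*_k(\cdot,\cdot;0)=P_{T_k}$. Thus $f^*$, restricted to the box $[0,18]^3$, satisfies (S1) and (S2).

### B.3. The Supermodular Case

Let $R=126$ and $D(y)=\sum_l(|y_l|-R)_+$. We list the six half-axes cyclically, with indices modulo $6$:

$$(\varepsilon_1,\dots,\varepsilon_6)=(e_1,-e_2,e_3,-e_1,e_2,-e_3).$$

Then $\varepsilon_{m+3}=-\varepsilon_m$. A supermodular function has nonpositive mixed differences in the directions $(\varepsilon_m,\varepsilon_{m\pm1})$ and nonnegative ones in the directions $(\varepsilon_m,\varepsilon_{m\pm2})$.

Let $T_1=\dots=T_5=\mathrm{id}$ and $T_6=\rho$. Given $f$, set $\tilde f=f-2D$ and

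$$f_m(a,b;s)=\tilde f\big((R+a)\varepsilon_m+(R+b)\varepsilon_{m+1}+s\varepsilon_{m+2}\big),\qquad(a,b)\in\Sigma.$$

For fixed $s$, the function $D$ is affine on this square, so $f_m(\cdot,\cdot;s)$ is convex whenever $f$ is. We impose the following rational conditions on a convex function $f$, for each $m$.

- (S3) The functions $f_m(a,b;R+108)-P_{T_m}(a,b)+\frac56b$ and $f_m(a,b;-R-108)-P_{T_m}(a,b)+\frac56a$ are each constant on $\Sigma$.
- (S4) $f_m(\cdot,\cdot;0)$ satisfies $(\mathrm C_{T_m})$.
- (S5) For $m'=m\pm1$, the mixed difference of $\tilde f$ at the corners of the rectangle $\{(R+a)\varepsilon_m+s\varepsilon_{m'}:\frac12\le a\le6,\ 0\le s\le R+\frac12\}$ is zero.

*The conditions force a logarithm.* Let $f$ be convex and supermodular on $\mathbb R^3$ and satisfy (S3)–(S5). Since $D$ is separable, $\tilde f$ is supermodular, and so $g=f_m(\cdot,\cdot;0)$ is submodular.

Moving along $\varepsilon_{m+2}$ cannot lower increments in $a$. Moving along $-\varepsilon_{m+2}=\varepsilon_{m-1}$ cannot lower increments in $b$. By (S3), $P_{T_m}-g$ is therefore nondecreasing, and Lemma 5 applies.

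Let $\varphi_m(t)=\tilde f((R+t)\varepsilon_m)-\tilde f((R+\frac12)\varepsilon_m)$. The mixed differences inside each rectangle of (S5) have a single sign, so all of them vanish. The functions $p$ and $q$ of Lemma 5 are thus $\varphi_m$ and $\varphi_{m+1}$ on $[\frac12,6]$. Part (i) gives $\varphi_1=\dots=\varphi_6$, and part (ii) gives $\varphi_1(t)=t-1-\ln t$. Adding back $2D$, we obtain

$$f((R+t)e_1)-f((R+1)e_1)=3(t-1)-\ln t\qquad(1\le t\le6).\tag{13}$$

*The conditions can be met.* Consider the norm

$$\|z\|=\max\{|z_1|,|z_2|,|z_3|,|z_1+z_2+z_3|\}=\tfrac12\big(|z_1+z_2|+|z_1+z_3|+|z_2+z_3|\big).$$

Every crease of $(\|z\|-1)_+$ has a normal in $\{0,1\}^3$, so this convex function is supermodular by Lemma 1. For $\theta\in[1,6]^6$, let

$$E_\theta(y)=\Big(\Big\|\sum_{m=1}^6\frac{r_m(y)}{\theta_m}\,\varepsilon_m\Big\|-1\Big)_+,\qquad r_m(y)=(\varepsilon_m^\top y-R)_+.$$

Coordinate $l$ of the vector inside the norm is a nondecreasing function of $y_l$ alone, so $E_\theta$ is supermodular. It is $1$-Lipschitz in each $y_l$ and in each $r_m$. Since $D=\sum_mr_m$, the sum $E_\theta+D$ is a convex nondecreasing function of the convex functions $r_m$. Hence $E_\theta+D$ is convex.

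Let $O_m$ be the open set where $\varepsilon_n^\top y<R$ for all $n\notin\{m-1,m,m+1\}$. There, $E_\theta$ depends only on $\theta_{m-1}$, $\theta_m$, and $\theta_{m+1}$. The six sets cover all points except those with all coordinates at least $R$ or all at most $-R$. In particular, they cover the slab $|\mathbf 1^\top y|<3R$. On $O_m$, define

$$F(y)=\int_1^6E_\theta(y)\,\frac{d\tau}\tau,\qquad\theta_{m-1}=\tau,\quad\theta_m=T_{m-1}(\theta_{m-1}),\quad\theta_{m+1}=T_m(\theta_m).$$

On the intersection of two different sets, the integrand depends on at most two components of $\theta$, and these are consecutive. Under both definitions, a single component is distributed as $d\tau/\tau$, and a pair $(\theta_n,\theta_{n+1})$ is distributed as $(\tau,T_n(\tau))$. Thus $F$ is well defined on the slab.

The measure has total mass $\ln6<2$. Locally, therefore, $F$ is supermodular, $F$ is $2$-Lipschitz in each coordinate, and $F+2D$ is convex. Within the box $(-2R,2R)^3$ we also have $0\le F\le6R$.

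Let $H(y)=12(|\mathbf 1^\top y|-2R)$, and define on this box

$$f^*=2D+\begin{cases}\max\{F,H\}&\text{where }|\mathbf 1^\top y|<3R,\\ H&\text{where }|\mathbf 1^\top y|>5R/2.\end{cases}$$

The two formulas agree on their overlap, where $H>6R\ge F$. The function $f^*$ is locally convex and locally Lipschitz with a uniform constant.

It is also locally supermodular, by a standard argument (cf. Lovász 1983). Where $|\mathbf 1^\top y|>5R/2$, it is separable. Near a point with $\mathbf 1^\top y=0$, it equals $2D+F$. Near a point of the slab with $\mathbf 1^\top y>0$, the function $H$ is affine and $H-F$ is nondecreasing, so

$$F(y)+H(y')\le F(y\wedge y')+F(y\vee y')+(H-F)(y\vee y')=F(y\wedge y')+H(y\vee y').$$

Together with the supermodularity of $F$ and of $H$, this shows that $\max\{F,H\}$ is supermodular there. The case $\mathbf 1^\top y<0$ is symmetric. Hence $f^*$ extends to a Lipschitz, convex, supermodular function on $[-2R,2R]^3$.

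All points used in (S3)–(S5) lie in this box and satisfy $|\mathbf 1^\top y|\le R+126=2R$. At these points $H\le0$, so $f^*-2D=F$. It remains to check the three conditions.

For (S4), the norm at $s=0$ equals $\max\{a/\theta_m,b/\theta_{m+1}\}$, so $f_m^*(\cdot,\cdot;0)=G_{T_m}$.

For (S3), take $s=R+108$ and write $A=a/\theta_m$, $B=b/\theta_{m+1}$, and $C=108/\theta_{m+2}$. Then $C\ge18\ge\max\{A,B\}$, so

$$E_\theta=\max\{C,\,A-B+C\}-1=C-1+\max\{A,B\}-B.$$

Integration gives $P_{T_m}(a,b)-\frac56b$ plus a constant. The case $s=-R-108$ is the same with $C=108/\theta_{m-1}$ and with $A$ and $B$ exchanged.

For (S5), we have $r_{m'}/\theta_{m'}\le\frac12$ on the rectangle. Hence $E_\theta=(a/\theta_m-1)_+$, which does not depend on $s$.

### B.4. Returning to Utilities

Label the three attributes $1,2,3$. Let their pairs have signs $\sigma_{12},\sigma_{13},\sigma_{23}$, with product $\sigma$, and set $S=\operatorname{diag}(1,\sigma\sigma_{12},\sigma\sigma_{13})$. For any $\Lambda$, the function

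$$u(y)=\Lambda\mathbf 1^\top y-f(Sy)\tag{14}$$

is concave with the required signs exactly when $f$ is convex and is submodular (if $\sigma=+1$) or supermodular (if $\sigma=-1$). We use §B.2 in the first case, with $y^\circ=S(0,\frac12,\frac12)^\top$, and §B.3 in the second, with $y^\circ=Re_1$.

Take $f=f^*$ and a large integer $\Lambda$. Then (14) is nondecreasing and Lipschitz on a box, and Lemma 2 extends it to a utility $u^\circ$ on $\mathbb R^3$. The number $\delta=u^\circ(y^\circ+e_1)-u^\circ(y^\circ+\frac12e_1)$ equals $\Lambda/2$ or $\Lambda/2-1$, so it is rational and at least $1$. Let $Y_0=y^\circ+\frac12e_1$. Let $W_0$ equal $y^\circ+e_1$ with probability $1/\delta$ and $Y_0$ otherwise. Then $u^\circ$ satisfies the normalization.

Through (14), each equation in our rational conditions becomes $\sum_nc_nu(y^n)=r$, with rational data and $\sum_nc_n=0$. Under the normalization, this is equivalent to

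$$\sum_nc_nu(y^n)-r\big(\mathbb E[u(W_0)]-\mathbb E[u(Y_0)]\big)=0.$$

The coefficients of this equation sum to zero. Unless it is trivial, separating and normalizing its positive and negative parts turns it into an indifference between two rational lotteries.

These indifferences define $\mathcal U$. It contains $u^\circ$, and (12) or (13) gives (9) for every member, with $\kappa=\Lambda-1$ or $\kappa=\Lambda-3$. If $d>3$, we set the other attributes to zero in $y^\circ$ and in all lotteries. The utility $u^\circ$, taken to be independent of those attributes, obeys the whole profile. Restricting any member of $\mathcal U$ to the three attributes again gives (9).

In the stated instance, $\psi(x)=\ln x+\kappa(x-1)$. The logarithm is not algebraic on any interval, so the hypograph of $\psi$ is not semialgebraic. Projections of feasible sets of linear, second-order cone, and semidefinite programs are semialgebraic by the Tarski–Seidenberg theorem (Bochnak et al. 1998). No exact formulation of these types can therefore exist. □
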